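# On the number of terms in relaxations of optimal control problems by convex combinations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The relaxation by convex combinations [2, 6] replaces one control by several controls with weights. For a state in $\mathbb R^n$, Carathéodory's theorem applied to cost and velocity leads to $n+2$ terms. Dikariev and Pickenhain [4] show that $n+1$ terms give a problem equivalent to the relaxation by Young measures, also for unbounded time domains and control sets. Their notion of equivalence preserves both the infimum and its attainment.

We ask how many terms are needed for the infimum alone. Under the Lipschitz and growth conditions (H1)–(H3) below, and without state constraints, $n$ terms suffice at every initial state. For $n\ge2$, already $n-1$ terms suffice outside a $\sigma$-porous set of initial states, hence almost everywhere and generically. No controllability or normality is assumed. Both numbers are optimal, and for $n\ge4$ the relaxation with $n-2$ terms can have the wrong value at almost every point of a cube.

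On a bounded interval with a free endpoint and continuous terminal cost, one term suffices whenever the Filippov–Ważewski theorem applies. On the half-line, Ingalls, Sontag and Wang [7] approximate relaxed trajectories by ordinary ones, but they show that the initial state may have to be moved. Sufficient conditions for equality of the ordinary and relaxed infinite horizon values are given in [9].

For endpoint constraints, the closest results go back to Warga [13] and say that a gap forces abnormality; see also [10, 11]. The velocity of an abnormal process lies on the boundary of the convexified velocity set. We therefore regard the bound $n$ as essentially known for bounded intervals, smooth data and compact control sets; compare also the nonlinear bang-bang principles in [1, 12]. Here it is extended to unbounded domains and controls. The main results are the bound $n-1$ and its optimality, for which we know no earlier counterpart.

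Let $\Omega=(0,b)$ with $0<b\le\infty$, let $U\subseteq\mathbb R^m$ be nonempty and closed, and let $1\le p<\infty$. The weight $\nu$ is positive and continuous on the closure $\overline\Omega\subset\mathbb R$. For $k\ge1$ we consider

$$
\begin{aligned}
&J(x,\lambda,u)=\int_\Omega\sum_{i=1}^k\lambda_i(t)\,r(t,x(t),u_i(t))\,dt+\varphi(x(b))\to\text{Min},\\
&\dot x(t)=\sum_{i=1}^k\lambda_i(t)f(t,x(t),u_i(t))\ \text{ a.e.},\qquad x(0)=x_0,\qquad x\in W_p^{1,n}(\Omega,\nu),\\
&\lambda_i(t)\ge0,\quad \sum_{i=1}^k\lambda_i(t)=1,\quad u_i(t)\in U,\quad \lambda_i,u_i\text{ measurable}.
\end{aligned}
\tag{PRC$_k$}
$$

The state space consists of the locally absolutely continuous functions with $x,\dot x\in L_p(\Omega,\nu)$. For $b=\infty$ the terminal term is absent. For $b<\infty$ the function $\varphi:\mathbb R^n\to[0,\infty]$ is arbitrary, so every terminal constraint is allowed.

The case $k=1$ is the original problem. Replacing the sums by integrals against a measurable family of probability measures on $U$ gives the Young measure relaxation (PRY). We denote the infima by $V_k(x_0)$ and $V_Y(x_0)$, with $\inf\emptyset=+\infty$.

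We put $h=(r,f)$ and assume the following.

**(H1)** $h$ is a Carathéodory function on $\Omega\times\mathbb R^{n+m}$, it is bounded on bounded sets, and $r\ge0$.

**(H2)** For every $R$ there is $L_R$ such that, for $t,|\xi|,|\xi'|\le R$ and $v\in U$,
$$|h(t,\xi,v)-h(t,\xi',v)|\le L_R\,(1+|h(t,\xi,v)|)\,|\xi-\xi'|.$$

**(H3)** There are $a\in L_1(\Omega)$ and $c\ge0$ such that, for all $t,\xi$ and $v\in U$,
$$\nu(t)|f(t,\xi,v)|^p\le a(t)+c\,\big(\nu(t)|\xi|^p+r(t,\xi,v)\big).$$

For example, let $p=2$ and let $\nu$ be integrable. The conditions hold for $f=f_0(\xi)+F(\xi)v$ and $r=\nu(t)(r_0(\xi)+|v|^2)$ if $f_0,F,r_0$ are locally Lipschitz, $f_0$ has linear growth, $F$ is bounded and $r_0\ge0$.

**Definition 1.1** A set $G\subset\mathbb R^n$ is **porous** if for every $\xi\in G$ there is $\gamma>0$ such that every sufficiently small ball $B(\xi,\varrho)$ contains an open ball of radius $\gamma\varrho$ disjoint from $G$. A countable union of porous sets is **$\sigma$-porous**.

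This notion is also called lower porosity. A porous set is nowhere dense, and it is negligible by Lebesgue's density theorem. Thus $\sigma$-porous sets are meagre and of measure zero.

**Theorem 1.2** *Assume (H1)–(H3).*

*(a) $V_n(x_0)=V_Y(x_0)$ for every $x_0\in\mathbb R^n$.*

*(b) If $n\ge2$, then $V_{n-1}(x_0)=V_Y(x_0)$ for all $x_0$ outside a $\sigma$-porous set.*

In particular, under these hypotheses a planar problem has no relaxation gap at almost every initial state.

**Theorem 1.3** *In each of the following cases there is a problem with $\Omega=(0,\infty)$, $\nu=e^{-t}$, $p=2$ and finite $U$ which satisfies (H1)–(H3) and has the stated property.*

*(a) For $n\ge2$: the data are $C^\infty$, and $V_{n-1}>V_Y$ on an $(n-1)$-dimensional ball.*

*(b) For $n\ge3$: the data are $C^\infty$, and $\{V_{n-2}>V_Y\}$ is not $\sigma$-porous.*

*(c) For $n\ge4$: the data are $C^{n-3}$, $V_Y=0$ on a cube, and $V_{n-2}=1$ outside a meagre set of measure zero.*

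We do not know whether, for $n=3$, the set $\{V_1>V_Y\}$ can have positive measure or be nonmeagre.

## 2. Preliminaries

By (H3) and convexity of $|\cdot|^p$, a solution of the state equation with finite cost and $x\in L_p(\Omega,\nu)$ belongs to $W^{1,n}_p(\Omega,\nu)$. We use this whenever we modify a process.

We quote two results. The first is [4, Lemmas 4.4 and 4.5].

**Lemma 2.1** *Let $r,f$ be Carathéodory functions. For every admissible process of (PRY) there is one of (PRC$_{n+1}$) with the same trajectory and no greater cost, and conversely.*

The terminal term plays no role here, since the trajectory is unchanged. Hence $V_1\ge V_2\ge\dots\ge V_{n+1}=V_Y$.

The second is Lyapunov's convexity theorem [3, Ch. 16].

**Lemma 2.2** *Let $S\subset\mathbb R$ have finite measure, let $g_1,\dots,g_k$ be bounded measurable vector functions on $S$, and let $\lambda_i\ge0$ be measurable with $\sum\lambda_i=1$. Then there is a measurable partition $S_1,\dots,S_k$ of $S$ with $\sum_i\int_{S_i}g_i=\int_S\sum_i\lambda_ig_i$.*

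Next we remove superfluous terms by the usual elimination step.

**Lemma 2.3** *An admissible process of (PRC$_k$), $k\ge2$, can be modified without changing $x$ or increasing the cost so that the following holds. At almost every $t$ at which all $\lambda_i(t)$ are positive, the $k$ vectors $f(t,x(t),u_i(t))$ are affinely independent.*

**Proof** Write $(r_i,f_i)=h(t,x(t),u_i(t))$. On the measurable set where the $f_i$ are affinely dependent, select measurably a unit vector $\mu(t)\in\mathbb R^k$ with
$$\sum\mu_i=0,\qquad\sum\mu_if_i=0,\qquad\sum\mu_ir_i\le0.$$
Replace $\lambda$ by $\lambda+s\mu$, where $s=\min\{-\lambda_i/\mu_i:\mu_i<0\}$. Then one weight vanishes. □

The last lemma of this section is the topological reason for the numbers $n$ and $n-1$.

**Lemma 2.4** *Let $N\subseteq\mathbb R^n$ be a subspace and $N_\delta=\{z\in N:|z|\le\delta\}$. Let $\Psi:N_\delta\times(0,\delta]\to\mathbb R^n$ be continuous, and suppose that for some $C>0$*
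$$|\Psi(z,\theta)-z|\le\tfrac12|z|+C\theta.\tag{2.1}$$

*(i) If $\dim N=n$, then $\Psi$ has a zero.*

*(ii) If $\dim N=n-1\ge1$, then $\Psi$ has a zero, or its image contains the intersection of a ball $B(0,\varrho_0)$ with a nonempty open cone with vertex $0$.*

**Proof** Fix $\theta_1\in(0,\delta]$ with $C\theta_1\le\delta/4$. In case (i), the map $z\mapsto z-\Psi(z,\theta_1)$ sends $N_\delta$ into itself, and Brouwer's theorem applies.

In case (ii), suppose that $\Psi$ has no zero. Let $\varrho_0>0$ be smaller than $\delta/4$ and than $\min|\Psi(\cdot,\theta_1)|$. Let $\pi$ be the orthogonal projection onto $N$. The set
$$\{\xi:|\pi\xi|<|\xi|/4,\ |\xi|<\varrho_0\}$$
consists of two truncated cones, one on each side of $N$. Assume that they contain points $\xi_0$ and $\xi_1$, respectively, which are not in the image of $\Psi$. Put $\xi_s=(1-s)\xi_0+s\xi_1$, and choose $\theta_0\in(0,\theta_1]$ with $16C\theta_0<\min(|\xi_0|,|\xi_1|)$.

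On the $n$-dimensional cylinder $N_\delta\times[0,1]$, the map $(z,s)\mapsto\Psi(z,\theta_1)-\xi_s$ has no zero, so its degree is $0$. We deform it in two steps. First we decrease $\theta$ from $\theta_1$ to $\theta_0$. Then we move $\Psi(z,\theta_0)$ linearly to $z$.

No zero occurs on the boundary of the cylinder:

- For $|z|=\delta$, the first summand has norm at least $\delta/4>|\xi_s|$ in both steps.
- For $s\in\{0,1\}$, the first step has no zero by the choice of $\xi_0,\xi_1$.
- For $s\in\{0,1\}$, a zero in the second step would give $|\xi_s-z|\le|z|/2+C\theta_0$. Applying $\pi$ yields $|z|\le|\xi_s|/2+2C\theta_0$. Then $|\xi_s|\le\frac32|z|+C\theta_0\le\frac34|\xi_s|+4C\theta_0$, contrary to the choice of $\theta_0$.

The final map $(z,s)\mapsto z-\xi_s$ is an invertible affine map whose zero lies in the interior of the cylinder. Its degree is $\pm1$, a contradiction. □

## 3. Approximation by ordinary controls

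Fix an admissible process $(x,\lambda,u)$ of (PRC$_k$) with finite cost, and a time $\tau\in[0,b)$. We approximate the process after time $\tau$ by solving backwards, as in [7]. We need the approximations to form a continuous family; for bounded intervals, compare [5].

By (H2) there is a locally bounded step function $L\ge1$ such that
$$\ell(t,v):=L(t)\big(1+|h(t,x(t),v)|\big)$$
is a Lipschitz constant of $h(t,\cdot,v)$ on the closed unit ball around $x(t)$. Put
$$H(t,v)=\big(h(t,x(t),v),\ell(t,v)\big),\qquad \bar H(t)=(\bar r,\bar f,\bar\ell)(t)=\sum_i\lambda_i(t)H(t,u_i(t)).$$
Then $|H|\le2\ell$, $\bar\ell\ge1$, and $\bar f=\dot x$ almost everywhere. By (H3) and finiteness of the cost, $\bar H$ is locally integrable on $\overline\Omega$.

Choose a continuous nonincreasing function $w_0:\overline\Omega\to(0,1]$ in $L_p(\Omega,\nu)$, and set
$$w(t)=w_0(t)\exp\Big(-4\int_0^t\bar\ell\Big).$$
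Then $\int_t^b\bar\ell w\le w(t)/4$.

By an **ordinary control** we mean here a measurable $\omega:[\tau,b)\to U$ for which $\ell_\omega:=\ell(\cdot,\omega(\cdot))$ is integrable on bounded intervals. We define
$$D_\omega(t)=\int_t^b\big(H(s,\omega(s))-\bar H(s)\big)\,ds,\qquad \|\omega\|=\sup_{\tau\le t<b}\frac{|D_\omega(t)|}{w(t)}.$$
For $b=\infty$ the integral is improper, and $\|\omega\|=\infty$ if it does not converge.

We write $\omega_j\to\omega$ if, for every finite $T\le b$, the integral of $\ell_{\omega_j}+\ell_\omega$ over $[\tau,T]\cap\{\omega_j\ne\omega\}$ tends to zero. Moving finitely many switching times between fixed ordinary controls is continuous in this sense, also when a switching time tends to infinity.

**Lemma 3.1** *To every $\omega$ with $\|\omega\|\le1/8$ one can assign a solution $y_\omega$ of $\dot y=f(t,y,\omega)$ on $[\tau,b)$ with the following properties.*

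*(i) $|y_\omega-x|\le2\|\omega\|w$, and $y_\omega(b)=x(b)$ if $b<\infty$.*

*(ii) $\int_\tau^br(t,y_\omega,\omega)\,dt\le\int_\tau^b\bar r\,dt+2\|\omega\|$.*

*(iii) $y_\omega(t)$ depends only on the restriction of $\omega$ to $[t,b)$.*

*(iv) If $\omega_j\to\omega$ and $\|\omega_j\|\le1/8$, then $y_{\omega_j}(\tau)\to y_\omega(\tau)$.*

**Proof** The integral of $\ell_\omega-\bar\ell$ over any bounded subinterval of $[\tau,b)$ has modulus at most $2\|\omega\|\le1/4$. Since $w$ is positive and nonincreasing, the second mean value theorem gives $\int_t^T(\ell_\omega-\bar\ell)w\le w(t)/4$. Therefore
$$\int_t^b\ell_\omega w\le\tfrac12w(t).\tag{3.1}$$

Let $D^f_\omega$ be the $f$-component of $D_\omega$, and consider the equation
$$e(t)=-D_\omega^f(t)-\int_t^b\big[f(s,x+e,\omega)-f(s,x,\omega)\big]\,ds.$$
By (3.1), its right-hand side maps the set of continuous $e$ with $|e|\le w$ into itself. It is a contraction with constant $1/2$ for the norm $\sup|e|/w$, and the fixed point satisfies $|e|\le2\|\omega\|w$.

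The function $y_\omega=x+e$ solves the differential equation and satisfies (i). Uniqueness of the fixed point on $[t,b)$ gives (iii). The difference of the costs is at most $|D_\omega(\tau)|+\int_\tau^b\ell_\omega|e|\le2\|\omega\|$, which is (ii).

For (iv), note that $|f(t,y_\omega,v)|\le2\ell(t,v)$. Hence $f(\cdot,y_\omega,\omega_j)\to f(\cdot,y_\omega,\omega)$ in $L_1(\tau,T)$ for every finite $T\le b$. Gronwall's inequality gives
$$\limsup_j|y_{\omega_j}(\tau)-y_\omega(\tau)|\le\exp\Big(\tfrac14+\int_0^T\bar\ell\Big)\sup_j|y_{\omega_j}(T)-y_\omega(T)|.$$
For $b<\infty$ the right-hand side vanishes at $T=b$. For $b=\infty$ the supremum is at most $w(T)$, so the right-hand side is at most $2e^{-3T}$, and we let $T\to\infty$. □

**Lemma 3.2** *There is a continuous family of ordinary controls $\omega^\theta$, $0<\theta\le1$, with $\|\omega^\theta\|\le\theta$.*

**Proof** Given $\varepsilon>0$, take a locally finite partition of $[\tau,b)$ into bounded intervals $I$ with $4\int_I\bar\ell\le\varepsilon\inf_Iw$. For $b<\infty$ take it finite. Split each $I$ into countably many measurable sets on each of which all $H(\cdot,u_i(\cdot))$ are bounded, and apply Lemma 2.2 on these sets.

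Since $\ell\ge0$ is a component of $H$ and $|H|\le2\ell$, the resulting identities can be summed. We obtain an ordinary control $\omega$ with $\int_IH(t,\omega)\,dt=\int_I\bar H\,dt$ for every $I$. The integral of $H(t,\omega)-\bar H$ over a part of $I$ has modulus at most $4\int_I\bar\ell$. Thus $D_\omega$ exists, vanishes at the partition points, and satisfies $\|\omega\|\le\varepsilon$.

Choose in this way $\omega_j$ with $\|\omega_j\|\le2^{-j}/6$ for $j\ge0$. As $\theta$ decreases from $2^{-j}$ to $2^{-j-1}$, let $T$ increase continuously from $\tau$ to $b$. Let $\omega^\theta$ equal $\omega_{j+1}$ before $T$ and $\omega_j$ after $T$. Since $w$ is nonincreasing,
$$\|\omega^\theta\|\le2\|\omega_{j+1}\|+\|\omega_j\|\le2^{-j}/3\le\theta.\qquad\square$$

We now take for $\tau$ the first time at which all $k$ terms are used. This choice lets us keep the process unchanged before $\tau$, and it provides $k-1$ independent directions of variation immediately after $\tau$.

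**Lemma 3.3** *Let $k\ge2$ and let the process have the property of Lemma 2.3. Suppose that*
$$E=\{t:\lambda_i(t)>0\text{ for all }i\}$$
*has positive measure, and let $\tau=\operatorname{ess\,inf}E$. For every $\varepsilon>0$ there are a subspace $N$ of dimension $k-1$, a number $\delta>0$, and a continuous map $\Psi:N_\delta\times(0,\delta]\to\mathbb R^n$ satisfying (2.1), with the following property.*

*Every point $x(\tau)+\Psi(z,\theta)$ is the state at time $\tau$ of an admissible ordinary process on $[\tau,b)$. Its cost, including the terminal term, exceeds the cost of $(x,\lambda,u)$ on $[\tau,b)$ by at most $\varepsilon$.*

**Proof** Almost every time is a Lebesgue point of $\bar H$ and, simultaneously, of $H(\cdot,v)$ for all $v\in U$. The latter follows from Lebesgue's theorem for the locally bounded measurable maps $t\mapsto H(t,\cdot)$ with values in the separable spaces $C(U\cap\overline B(0,R))$, $R\in\mathbb N$. Choose such a time $t_0\in E\cap(\tau,b)$ at which the velocities are affinely independent and
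$$\int_\tau^{t_0}\bar\ell\le\tfrac1{10}.$$

Put $v_i=u_i(t_0)$ and $d_i=f(t_0,x(t_0),v_i)-\bar f(t_0)$. The $d_i$ span a subspace $N$ of dimension $k-1$, and $\sum\lambda_i(t_0)d_i=0$. Take a linear right inverse of the map $s\mapsto-\sum s_id_i$ onto $N$, and add to it a sufficiently large fixed multiple of $|z|\lambda(t_0)$. This gives continuous functions $s_i:N\to[0,\infty)$ with
$$-\sum_is_i(z)d_i=z,\qquad s_i(z)=O(|z|).$$

Let $t_1=t_0+\sum s_i(z)$. For small $z$, define $\omega=\omega^{z,\theta}$ to equal $v_1,\dots,v_k$ on consecutive subintervals of $[t_0,t_1]$ of lengths $s_1(z),\dots,s_k(z)$, and to equal $\omega^\theta$ elsewhere. We have $|D_\omega|\le\theta w$ after $t_1$, and $|D_\omega|\le3\theta+O(|z|)$ before $t_1$. Hence
$$\|\omega^{z,\theta}\|=O(|z|+\theta).$$

For small $\delta$, Lemma 3.1 applies on $N_\delta\times(0,\delta]$. Put $e=y_\omega-x$ and $\Psi(z,\theta)=e(\tau)$. That lemma gives continuity, admissibility and the cost estimate. It remains to prove (2.1).

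By (i) and (iii) of Lemma 3.1, $|e(t_1)|\le2\theta$. Moreover,
$$e(t_0)=e(t_1)-\int_{t_0}^{t_1}\big[f(t,x,\omega)-\bar f\big]dt-\int_{t_0}^{t_1}\big[f(t,x+e,\omega)-f(t,x,\omega)\big]dt.$$
By the Lebesgue point property, the first integral is $-z+o(|z|)$ and the second is $O(|z|(|z|+\theta))$. Thus
$$|e(t_0)-z|\le o(|z|)+O(\theta),\tag{3.2}$$
where the first term is independent of $\theta$.

Let $\mu=\max_{[\tau,t_0]}|e-e(t_0)|$. For $\theta\le1/20$ we have $\int_\tau^{t_0}\ell_\omega\le\frac1{10}+2\theta\le\frac15$. The differential equation for $e$ then gives
$$\mu\le2\theta+\tfrac15\big(\mu+|e(t_0)|\big),\qquad\text{hence}\qquad\mu\le\tfrac14|e(t_0)|+\tfrac52\theta.$$
Together with (3.2), this proves (2.1) after decreasing $\delta$. □

## 4. Young measures and convex combinations of fewer terms

**Proof of Theorem 1.2 (a)** Let $V_Y(x_0)<q<\infty$. By Lemmas 2.1 and 2.3, there is a process of (PRC$_{n+1}$) from $x_0$ with the property of Lemma 2.3 and with cost below $q-\varepsilon$, for some $\varepsilon>0$.

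Outside $E$ we can discard the first term with zero weight. If $E$ is negligible, we therefore already have a process of (PRC$_n$).

Otherwise Lemma 3.3 applies with $\dim N=n$, and $\Psi$ has a zero by Lemma 2.4 (i). We follow the given process up to time $\tau$, which requires only $n$ terms. We then continue with the ordinary process starting at $x(\tau)$. In both cases $V_n(x_0)<q$. □

**Proof of Theorem 1.2 (b)** By part (a), the exceptional set is the union of the sets
$$G_q=\{\xi:V_n(\xi)<q<V_{n-1}(\xi)\},\qquad q\in\mathbb Q.$$
We show that each $G_q$ is porous.

Let $x_0\in G_q$. Take a process of (PRC$_n$) from $x_0$ with the property of Lemma 2.3 and with cost below $q-2\varepsilon$, for some $\varepsilon>0$. Since $V_{n-1}(x_0)>q$, the set $E$ has positive measure. Lemma 3.3 applies with $\dim N=n-1$.

The map $\Psi$ has no zero, since the concatenation used in part (a) would then give $V_{n-1}(x_0)<q$. By Lemma 2.4 (ii), there is $\gamma\in(0,1)$ with the following property. For every small $\varrho$, the set $x(\tau)+\operatorname{im}\Psi$ contains a ball $B(\eta_\varrho,\gamma\varrho)$ with $|\eta_\varrho-x(\tau)|=\varrho$.

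On $[0,\tau]$ keep $(\lambda,u)$ fixed, and put $\Lambda=\exp\int_0^\tau\bar\ell$. By Gronwall's inequality, the forward flow from time $0$ to time $\tau$ is defined and $\Lambda$-Lipschitz near $x_0$. The same holds for the backward flow near $x(\tau)$. Let $\xi_\varrho$ be the backward image of $\eta_\varrho$. For small $\varrho$, the ball
$$B(\xi_\varrho,\gamma\varrho/\Lambda)\subset B\big(x_0,(\Lambda+1)\varrho\big)$$
is carried by the forward flow into $B(\eta_\varrho,\gamma\varrho)$.

From any point of this ball, use $(\lambda,u)$ up to time $\tau$. This requires only $n-1$ terms and changes the cost on $[0,\tau]$ by $O(\varrho)$. Then continue with the ordinary process of Lemma 3.3. For small $\varrho$ the total cost is below $q$. Hence $V_{n-1}<q$ on the ball, which is therefore disjoint from $G_q$. □

## 5. Examples

Throughout this section $\Omega=(0,\infty)$, $p=2$, and $\nu=e^{-t}$ unless stated otherwise. Let $U_k$ be the vertex set of a regular simplex in $\mathbb R^k$ with centre $0$ and inradius $2$. Every vector of norm at most $2$ is a convex combination of its $k+1$ points. Every convex combination of at most $k$ of them has norm at least $2$.

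**Example 5.1** Let $\dot x=v\in U_n$, $r=e^{-t}|\xi|^2$ and $x_0=0$. The value $0$ is attained with $n+1$ terms but not with $n$ terms. Thus Theorem 1.2 (a) cannot be strengthened to equivalence in the sense of [4].

If instead $r=0$ and $\nu\equiv1$, then $V_Y(0)=0$, whereas (PRC$_n$) has no admissible process. Thus (H3) cannot be omitted.

The examples for Theorem 1.3 share one scheme, whose last stage is modelled on the counterexample in [7]. The state is $(x_1,x_2,y)\in\mathbb R\times\mathbb R\times\mathbb R^k$, and $U=U_k$. We use the following data.

- $D$ is the closed unit ball of $\mathbb R^k$, and $K\subset D$ is nonempty, compact and totally disconnected.
- $\rho\ge0$ is a bounded smooth function on $\mathbb R^k$ with zero set $K$.
- $\alpha_i$, $i=1,\dots,4$, is smooth, positive on $(i-1,i)$, zero elsewhere, and has integral $1$.
- $W$ and $\psi$ are bounded $C^1$ functions, and $A\subset\mathbb R^{k+2}$ is closed.

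The dynamics are
$$
\dot x_1=-\alpha_3(t)W(y)+\alpha_4(t)\rho(y),\qquad
\dot x_2=-\alpha_2(t)\psi(x_1,y),\qquad
\dot y=(\alpha_1(t)+\alpha_4(t))\,v.
\tag{5.1}
$$

For the cost, choose a bounded smooth $g\ge0$ with zero set $A$. Choose a smooth nondecreasing $\beta$ which vanishes on $[0,4]$ and equals $t$ for large $t$. Put
$$r(t,\xi)=\dot\beta(t)\,g(\xi)\,e^{-\beta(t)g(\xi)}.$$
Conditions (H1)–(H3) hold, and all processes are admissible. The state is constant for $t\ge4$, so
$$J=0\ \text{ if }x(4)\in A,\qquad J=1\ \text{ otherwise}.$$

**Lemma 5.2** *Let the initial state be $(s,z,y_0)$.*

*(i) If $y_0\in D$ and $\eta\in K$, then with $k+1$ terms one can reach*
$$x(4)=\big(s-W(\eta),\ z-\psi(s,\eta),\ \eta\big).$$

*(ii) For every process with $k$ terms there is $\eta\in\mathbb R^k$ such that*
$$x_1(4)>s-W(\eta),\qquad x_2(4)=z-\psi(s,\eta).$$

**Proof** For (i), use the mean control $\eta-y_0$ on $(0,1)$ and the mean control $0$ on $(3,4)$.

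For (ii), put $\eta=y(1)$. With $k$ terms, $\dot y\ne0$ almost everywhere on $(3,4)$. A nonconstant continuous path cannot stay in $K$, so $\int_3^4\alpha_4\rho(y)\,dt>0$. Integrating (5.1) gives the claim. □

**Proof of Theorem 1.3 (a)** Omit the variable $x_2$, and take $k=n-1$, $W=0$, $K=\{0\}$ and $A=\{x_1=0\}$. By Lemma 5.2, we have $V_Y=0$ and $V_{n-1}=1$ on $\{0\}\times D$. □

**Proof of Theorem 1.3 (b)** Start with one closed square in the plane, with sides parallel to the axes. Divide each square of generation $j-1$ into a $j\times j$ grid. Choose one closed square of generation $j$ inside each cell, so that their projections onto the $x_2$-axis are pairwise disjoint. The intersection $\Gamma$ of all generations is compact. It meets every cell, and it meets every horizontal line in at most one point.

Take $k=n-2$, $W=\psi=0$, $K=\{0\}$ and $A=\Gamma\times\mathbb R^k$. By Lemma 5.2, we have $V_Y=0$ and $V_{n-2}=1$ on $\Gamma\times D$.

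Suppose that $\Gamma\times D$ is $\sigma$-porous. Then it is a countable union of sets for each of which the constant $\gamma$ and the range of radii in Definition 1.1 are uniform. By Baire's theorem, one of these sets, $G$, is dense in $(\Gamma\cap Q)\times D'$ for some square $Q$ of the construction and some open ball $D'\subset D$.

Take a square $Q'\subset Q$ of generation $j-1$ and side $d$, with $j$ large. There is $\xi\in G$ with $B(\xi,d/4)\subset Q'\times D'$. The cells of $Q'$ have side $d/j$. So for large $j$, every open ball of radius $\gamma d/4$ in $B(\xi,d/4)$ meets $\Gamma\times D'$, and hence meets $G$. This contradicts the porosity of $G$. □

For the last example, we arrange that equality in $s\le W(\eta)$ permits a Cantor set of shifts $\psi(s,\eta)$, while strict inequality permits only countably many. The use of nested plateaus follows Whitney [14] and Kaufman [8].

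**Proof of Theorem 1.3 (c)** Let $k=n-2\ge2$. For a large integer $\kappa$ put
$$P=\kappa^{2k-1},\qquad M=2P^{k-1}.$$
We use words $\sigma=((a_1,c_1),\dots,(a_j,c_j))$ of length $|\sigma|=j$, with $a_i\in\{1,\dots,P\}$ and $c_i\in\{0,1\}$. We write $\sigma^-$ for $\sigma$ without its last letter, and put $s_\sigma=\sum_{i\le j}a_iP^{-i}$.

*The data.* For a ball $D_\sigma$, let $\mu D_\sigma$ be the concentric ball with $\mu$ times its radius. Start with $D_\emptyset=D$. Inside $\frac13D_\sigma$ place $2P$ disjoint closed balls of radius $\kappa^{-2(|\sigma|+1)}$, one for each extension of $\sigma$ by a letter. This is possible for large $\kappa$, since there is room for a fixed positive multiple of $\kappa^{2k}$ such balls. The set
$$K=\bigcap_j\bigcup_{|\sigma|=j}D_\sigma$$
is compact and totally disconnected.

By translating and rescaling three fixed smooth functions with values in $[0,1]$, choose for every nonempty word $\sigma$ of length $j$:

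- $\chi_\sigma$, equal to $1$ on $\frac13D_\sigma$ and supported in $\frac23D_\sigma$;
- $\tilde\chi_\sigma$, equal to $1$ on $\frac23D_\sigma$ and supported in $D_\sigma$;
- $\Phi_\sigma$, equal to $0$ for $s\le s_{\sigma^-}$ and to $1$ for $s\ge s_{\sigma^-}+P^{-j}$.

Define
$$
W(y)=\sum_{j\ge1}\sum_{|\sigma|=j}a_jP^{-j}\chi_\sigma(y),\qquad
\psi(s,y)=\sum_{j\ge1}\sum_{|\sigma|=j}c_jM^{-j}\tilde\chi_\sigma(y)\Phi_\sigma(s).
$$
Terms with the same $j$ have disjoint supports. The $C^{k-1}$ norm of level $j$ is therefore $O(P^{-j}\kappa^{2j(k-1)})=O(\kappa^{-j})$ for $W$, and $O(M^{-j}P^{j(k-1)})=O(2^{-j})$ for $\psi$. Both functions are thus bounded and of class $C^{k-1}=C^{n-3}$.

Let $Z$ be the set of sums $\sum_{j\ge1}e_jM^{-j}$ with $e_j\in\{0,2,\dots,M-2\}$. It is compact and has measure zero. We take
$$A=\{0\}\times Z\times\mathbb R^k.$$

*The value with $n-1$ terms.* Let
$$(s,z,y_0)\in\Big[\frac1{P-1},\frac P{P-1}\Big]\times[0,1]\times D.$$
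Expand $s=\sum a_jP^{-j}$ with $a_j\in\{1,\dots,P\}$. Expand $z=\sum(e_j+c_j)M^{-j}$ in base $M$, with $e_j$ even and $c_j\in\{0,1\}$. The sequence $(a_j,c_j)$ determines a nested sequence of balls, whose intersection is a point $\eta\in K$.

For every initial word $\sigma$ of this sequence we have $\chi_\sigma(\eta)=\tilde\chi_\sigma(\eta)=\Phi_\sigma(s)=1$, and the terms of all other words vanish at $\eta$. Therefore
$$W(\eta)=s,\qquad z-\psi(s,\eta)=\sum_je_jM^{-j}\in Z.$$
Lemma 5.2 (i) gives $V_{n-1}=V_Y=0$ on the set above, which contains a cube.

*The value with $n-2$ terms.* We claim that $s<W(\eta)$ implies
$$\psi(s,\eta)=\psi_F(s):=\sum_{\sigma\in F}M^{-|\sigma|}\Phi_\sigma(s)\tag{5.2}$$
for some finite set $F$ of words.

Suppose that the term of a word $\sigma$ of length $j$ in $\psi(s,\eta)$ is nonzero. Then $c_j=1$, $\eta\in D_\sigma$ and $s>s_{\sigma^-}$. By the nesting of the balls, the first $j-1$ levels of $W(\eta)$ add up to $s_{\sigma^-}$.

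If $\eta\notin\frac23D_\sigma$, all further levels vanish. Then $W(\eta)=s_{\sigma^-}<s$, which is excluded. Hence $\tilde\chi_\sigma(\eta)=1$.

Moreover, the partial sums of $W(\eta)$ converge to $W(\eta)>s$, so only finitely many of them lie below $s$. This bounds $j$ and proves (5.2).

Now let a process with $k$ terms from $(s,z,y_0)$ have cost $0$. Lemma 5.2 (ii) provides $\eta$ with $s<W(\eta)$ and $z-\psi(s,\eta)\in Z$. By (5.2), the initial state lies in
$$\bigcup_{F\text{ finite}}\big\{(s,z,y_0):z-\psi_F(s)\in Z\big\}.$$
This is a countable union of closed sets, each of measure zero by Fubini's theorem. It is therefore meagre and negligible, and $V_{n-2}=1$ outside it. □

## References

[1] A. Bressan and B. Piccoli. A Baire category approach to the bang-bang property. *Journal of Differential Equations*, 116:318–337, 1995.

[2] D.A. Carlson. Nonconvex and relaxed infinite-horizon optimal control problems. *Journal of Optimization Theory and Applications*, 78(3):465–491, 1993.

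[3] L. Cesari. *Optimization – Theory and Applications*. Springer, 1983.

[4] I. Dikariev and S. Pickenhain. On the equivalence of some relaxations of optimal control problems on unbounded time domains.

[5] A. Fryszkowski and T. Rzeżuchowski. Continuous version of Filippov–Ważewski relaxation theorem. *Journal of Differential Equations*, 94:254–265, 1991.

[6] R.V. Gamkrelidze. *Principles of Optimal Control Theory*. Plenum Press, 1978.

[7] B. Ingalls, E.D. Sontag and Y. Wang. An infinite-time relaxation theorem for differential inclusions. *Proceedings of the American Mathematical Society*, 131:487–499, 2003.

[8] R. Kaufman. A singular map of a cube onto a square. *Journal of Differential Geometry*, 14:593–594, 1979.

[9] M. Motta and C. Sartori. Asymptotic problems in optimal control with a vanishing Lagrangian and unbounded data. arXiv:1406.7655, 2014.

[10] M. Palladino and F. Rampazzo. A geometrically based criterion to avoid infimum gaps in optimal control. *Journal of Differential Equations*, 269, 2020.

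[11] M. Palladino and R.B. Vinter. Minimizers that are not also relaxed minimizers. *SIAM Journal on Control and Optimization*, 52:2164–2179, 2014.

[12] S.I. Suslov. Nonlinear bang-bang principle in $\mathbb R^n$. *Mathematical Notes*, 49, 1991.

[13] J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[14] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1:514–517, 1935.
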